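# GENERATING A DISCRETE RANDOM VARIABLE WHEN THE MOMENTS DO NOT DETERMINE THE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box returns the moments $\mu_n$ of a nonnegative integer-valued random variable. These need not determine its distribution. We ask how accurately a single algorithm, operating on real numbers and halting with probability one on every such input, can reproduce all the moments at once. Given $c,\eta>0$, we show that one can always return a nonnegative random integer $Y$ with $|E(Y^n)-\mu_n|\le\eta e^{-c\sqrt n}\mu_n$ for all $n$ if and only if $c<\pi\sqrt2$. In particular, no algorithm matches every moment sequence exactly. We give no bound on the running time.

**Keywords and phrases.** Random variate generation, indeterminate moment problem, black box algorithms, entire functions, lower bounds. **AMS Subject Classifications.** Primary 65C10. Secondary 44A60.

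## 1. Introduction.

Let $\mu_n=E(X^n)$, $n\ge0$, where $X$ takes values in the nonnegative integers and has finite moments of all orders. We call this a **moment sequence**, and suppose that a black box returns any $\mu_n$ on request. Devroye (1991) showed how to generate $X$ exactly from such data when $E(s^X)<\infty$ for some $s>2$. He noted that his methods must fail when several distributions share the same moments, as in the examples of Stoyanov (1987), even though having a choice of distributions ought to make the task easier.

This remark suggests a question. Suppose that the user will accept any random variable with the right moments. Can we always supply one? If not, how close can we come?

A **universal generator** is an algorithm that uses the black box and a source of iid uniform $[0,1]$ random variates and that, for every moment sequence, halts with probability one and returns a nonnegative integer $Y$. As is customary, arithmetic, comparisons and standard functions of real numbers are exact.

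THEOREM. *Let $c>0$ and $\eta>0$. A universal generator satisfying*

$$|E(Y^n)-\mu_n|\le\eta\,e^{-c\sqrt n}\mu_n\qquad(n\ge1)\tag{1}$$

*for every moment sequence exists if and only if $c<\pi\sqrt2$.*

*For $c\ge\pi\sqrt2$, (1) cannot be guaranteed even if $Y$ may take arbitrary nonnegative real values, and the input is known to be either one explicit sequence or the moment sequence of a finitely supported distribution.*

For example, one algorithm gets every moment of every $X$ right to within a relative error of $10^{-6}e^{-4.44\sqrt n}$, while none can promise $10^{6}e^{-4.45\sqrt n}$.

The earlier methods known to us either require that the moments determine the distribution, or match only finitely many of them. Besides Devroye (1991), the first group includes Devroye (1989) on densities, and Freer and Roy (2012), who compute a distribution on a cube from its moments. For the second group, see Prékopa (1990) and Infusino, Kuna, Lebowitz and Speer (2017). A finitely supported solution of a truncated problem does not serve our purpose, since its relative error tends to one when $X$ is unbounded. In the indeterminate case, Dyachenko (2017) studies changes in finitely many moments, and Cristi, Russo and Zhang (2026) show how far apart the solutions can lie. We have not found the present question in the literature. The rate $e^{-\pi\sqrt{2n}}$ is also that of best rational approximation to $\sqrt x$ on $[0,1]$ (see Stahl (2003)), but we make no use of this.

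Here is a heuristic explanation of the constant. A generator has to commit probability to small integers after reading finitely many moments. Later moments may then force the tail to follow a different solution. We must therefore join the head of one solution to the tail of another. Where the ratios $\mu_n/\mu_{n-1}$ lie close together, the two can be mixed with little error. Where they lie far apart, they grow quickly, and there is room to deform one solution towards the other. If about $\kappa^2t^2$ ratios lie below $e^t$, these devices contribute $\pi^2\kappa\sqrt n$ and $\sqrt n/(2\kappa)$ to the exponent. The least value of the sum is $\pi\sqrt{2n}$.

Sections 2 through 5 show how to join two solutions. Sections 6 and 7 give the generator, which relies on exhaustive search and is not meant for practical use. Sections 8 and 9 contain the lower bound.

## 2. Properties of moment sequences.

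Fix $c>0$ and put $\epsilon_n=e^{-c\sqrt n}$. We leave aside the trivial case $\mu_1=0$. By the Cauchy-Schwarz inequality, the ratios $r_n=\mu_n/\mu_{n-1}$ are nondecreasing. They tend to infinity if and only if $X$ is unbounded, which we assume until the end of section 5.

Let $\mathcal V$ be the set of distributions on $[0,\infty)$ with moments $\mu_n$, and let $\mathcal K$ consist of those that live on the integers. Since $\int_{x>B}x^n\,d\tau\le\mu_{n+1}/B$ for $\tau\in\mathcal V$, the set $\mathcal K$ is compact in total variation. For a signed measure $\sigma$ and $y\ge0$, define

$$\|\sigma\|=\sup_{n\ge0}\frac{|\int x^n\,d\sigma|}{\epsilon_n\mu_n},\qquad L(y)=\sup_{n\ge0}\frac{y^n}{\epsilon_n\mu_n}.$$

We have

$$\frac{y^n}{\epsilon_n\mu_n}\le\frac{e^cy}{r_n}\cdot\frac{y^{n-1}}{\epsilon_{n-1}\mu_{n-1}},\tag{2}$$

so $L(y)$ is finite. Also,

$$\|\sigma\|\le L(B)\times(\text{total variation of }\sigma)\quad\text{if $\sigma$ lives on }[0,B].\tag{3}$$

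Our basic tools are the Stieltjes transform and a rational cutoff function,

$$w_\sigma(y)=\int\frac{d\sigma(x)}{x+y},\qquad\chi_y(x)=\frac y{x+y}.$$

We write $\chi\sigma$ for the measure with density $\chi$ with respect to $\sigma$.

LEMMA 1. *The cost of a cutoff. Let $\sigma$ be the difference of two members of $\mathcal V$. For complex $y\notin(-\infty,0]$,*

$$\int\frac{x^n}{x+y}\,d\sigma(x)=(-y)^nw_\sigma(y).\tag{4}$$

*If $y_1>0$ and $y_{j+1}\ge2y_j$ for $1\le j<d$, then*

$$\|\chi_{y_1}\cdots\chi_{y_d}\,\sigma\|\le2^{d-1}y_1\sum_{j=1}^dL(y_j)\,|w_\sigma(y_j)|.$$

PROOF. The function $(x^n-(-y)^n)/(x+y)$ is a polynomial in $x$, so its integral is zero. This proves (4), and shows that $\|\chi_y\sigma\|=yL(y)|w_\sigma(y)|$ for $y>0$. By partial fractions,

$$\prod_j\chi_{y_j}=\sum_ja_j\chi_{y_j},\qquad a_j=\prod_{l\ne j}(1-y_j/y_l)^{-1}.$$

Each factor of $a_j$ is at most $2$ in absolute value, and for $j>1$ the factor with $l=1$ is at most $2y_1/y_j$. Hence $|a_j|\le2^{d-1}y_1/y_j$. $\square$

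## 3. The indeterminate case.

In this section and the next, $\mathcal V$ has more than one member. We need two classical results.

The first is Carleman's theorem (see Akhiezer (1965)), by which $\sum\mu_n^{-1/(2n)}<\infty$. The terms are nonincreasing and hence $o(1/n)$, so

$$r_n\ge\mu_n^{1/n}\ge n^2\quad\text{for all large }n.\tag{5}$$

The second is the description of $\mathcal V$ due to Stieltjes (1894) and Krein; see Krein and Nudel'man (1977), or the summary in Derkach and Kovalyov (2020). Let $\mathcal S$ be the class of functions that are analytic off $(-\infty,0]$, nonnegative on $(0,\infty)$, and have nonpositive imaginary part in the upper half plane. There are entire functions $f_0,f_1,g_0,g_1$ with $f_1g_0-f_0g_1=1$ such that

$$w_\tau=\frac{f_0+\phi f_1}{g_0+\phi g_1}\tag{6}$$

defines a one-to-one correspondence between $\tau\in\mathcal V$ and $\phi\in\mathcal S\cup\{\infty\}$. The functions $g_0(y)$ and $g_1(y)/y$ are entire of genus zero, are positive at the origin, and have only negative zeros.

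We can thus write

$$G(y)\stackrel{\rm def}{=}\frac{g_0(y)g_1(y)}y=G(0)\prod_j\left(1+\frac y{\lambda_j}\right),\qquad\lambda_j>0.$$

For fixed $y>0$, the right side of (6) increases from $f_0/g_0$ to $f_1/g_1$ as $\phi(y)$ goes from $0$ to $\infty$. These endpoints differ by $1/(yG(y))$. Therefore

$$|w_\sigma(y)|\le\frac1{yG(y)}\qquad(y>0)\tag{7}$$

for every difference $\sigma$ of two members of $\mathcal V$. Finally, put

$$H_0(y)=y\,g_0(y)^2,\qquad H_1(y)=g_1(y)^2,$$

so that $H_0H_1=y^3G^2$.

LEMMA 2. *Deforming a solution. Let $i\in\{0,1\}$, $z>0$ and $\delta>0$. There exist $\tau'\in\mathcal K$ and $R<\infty$ such that for every $\tau\in\mathcal K$ we can find $\tilde\tau\in\mathcal V$ with*

$$|w_{\tilde\tau}(z)-w_{\tau'}(z)|\le\delta,\qquad|w_{\tilde\tau}(y)-w_\tau(y)|\le\frac R{H_i(y)}\quad(\text{all }y>0).$$

PROOF. Put $R=z/(\delta H_{1-i}(z))$, and let $\phi$ be the parameter of $\tau$. The transforms with parameters $\phi$ and $\psi$ differ by

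$$\frac{\phi-\psi}{(g_0+\phi g_1)(g_0+\psi g_1)},$$

with the usual interpretation when a parameter is $\infty$.

For $i=0$, let $\tau'$ maximize $w_{\tau'}(z)$ over $\mathcal K$. For $0\le s\le R$, the function $\phi(y)+s/y$ belongs to $\mathcal S\cup\{\infty\}$. Let $w_s$ be the corresponding transform. For $y>0$, the formula above gives

$$|w_s(y)-w_\tau(y)|\le\frac s{y\,g_0(y)^2},\qquad\frac{f_1(z)}{g_1(z)}-w_R(z)\le\frac z{R\,g_1(z)^2}=\delta.$$

As $s$ goes from $0$ to $R$, $w_s(z)$ moves continuously from a value at most $w_{\tau'}(z)$ to a value at least $w_{\tau'}(z)-\delta$. Some $s$ therefore yields $\tilde\tau$.

For $i=1$, let $\tau'$ minimize $w_{\tau'}(z)$, and use the parameters $(1/\phi+s)^{-1}$, which again belong to $\mathcal S\cup\{\infty\}$. Now

$$|w_s(y)-w_\tau(y)|\le\frac s{g_1(y)^2},\qquad w_R(z)-\frac{f_0(z)}{g_0(z)}\le\frac1{R\,g_0(z)^2}=\delta,$$

and we conclude in the same way. $\square$

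The same $\tau'$ serves for all $\tau$. This is what will allow a generator to commit itself in advance.

## 4. A growth inequality.

Define

$$m(t)=\#\{n\ge1:r_n\le e^t\},\qquad\kappa=\limsup_{t\to\infty}\frac{\sqrt{m(t)}}t.$$

Suppose that $\kappa<\infty$. From $m(\log r_n)\ge n$ we get $\sqrt n\le(\kappa+o(1))\log r_n$. Since $\mu_{n-d}/\mu_n\le r_{n-d+1}^{-d}$, it follows that

$$n^2\mu_{n-d}=o(\epsilon_n\mu_n)\quad\text{for every integer }d>c\kappa.\tag{8}$$

The next lemma compares $G$ on two rays. Such comparisons are standard in the study of the minimum modulus of slowly growing entire functions; see Barry (1962). For $0\le\alpha\le\pi$ and $s\neq0$, let

$$h_\alpha(s)=\log\frac{1+e^s}{|1+e^{s+\mathrm i\alpha}|}=\sum_{k\ge1}\frac{(-1)^{k-1}(1-\cos k\alpha)}k\,e^{-k|s|}.$$

This function is nonnegative, and termwise integration gives $\int_{-\infty}^\infty h_\alpha=\alpha^2/2$.

LEMMA 3. *Assume that $\kappa<\infty$, $b\ge0$, and*

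$$\liminf_{y\to\infty}\frac{L(y)}{y^bG(y)}>0.$$

*Then $\pi^2\kappa^2+b\le c\kappa$.*

PROOF. For $0\le\alpha<\pi$, put

$$u_\alpha(t)=\log|G(e^{t+\mathrm i\alpha})|,\qquad v(t)=\max_{n\ge0}\,(nt-\log\mu_n)=\sum_{n\ge1}(t-\log r_n)_+.$$

Write $u=u_0$. Both $u$ and $v$ are convex, and $m$ is the right derivative of $v$.

Apply (4) to the difference of the solutions with $\phi=\infty$ and $\phi=0$, whose transform is $1/(yG(y))$. For $y=e^{t+\mathrm i\alpha}$ and $x\ge0$, we have $|x+y|\ge e^t\cos(\alpha/2)$. Hence $e^{nt}/|G(y)|\le2\mu_n/\cos(\alpha/2)$ for all $n$. For fixed $\alpha$, this says that

$$u_\alpha(t)\ge v(t)-O(1).\tag{9}$$

By (2), the supremum defining $L(e^t)$ is attained at some $n\le m(t+c)$. Thus $\log L(e^t)\le v(t)+c\sqrt{m(t+c)}$. With $D=c\kappa-b$, the hypothesis now gives

$$u(t)\le v(t)+(D+o(1))\,t.\tag{10}$$

By (9) and (10), we have $D\ge0$, $|u-v|=O(t)$, and

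$$\sum_j\int_0^Th_\alpha(t-\log\lambda_j)\,dt=\int_0^T(u-u_\alpha)\,dt\le(D+o(1))\frac{T^2}2.$$

Let $Z(t)$ be the number of $j$ with $\lambda_j\le e^t$. For fixed $S>0$, the left side is at least $(Z(T-S)-Z(S))\int_{-S}^Sh_\alpha$. Let $T\to\infty$, then $S\to\infty$, and then $\alpha\uparrow\pi$. We obtain

$$\limsup_{t\to\infty}Z(t)/t^2\le D/\pi^2.$$

The same bound holds for $u'(t)/t^2$, because

$$u'(t)=\sum_j\frac{e^t}{e^t+\lambda_j}=\int_{-\infty}^\infty Z(t+s)\frac{e^s}{(1+e^s)^2}\,ds.$$

Finally, convexity shows that for fixed $\delta>0$,

$$\delta t\,m(t)\le v(t+\delta t)-v(t)\le\delta t\,u'(t+\delta t)+O(t).$$

So $\kappa^2\le(1+\delta)^2D/\pi^2$, and we let $\delta\downarrow0$. $\square$

## 5. Joining two solutions.

LEMMA 4. *Assume that $X$ is unbounded and $c<\pi\sqrt2$. For every integer $A\ge0$ and every $\theta>0$, there exist $\tau'\in\mathcal K$ and an integer $B>A$ with the following property. For every $\tau\in\mathcal K$, some nonnegative measure $\rho$ on the nonnegative integers agrees with $\tau'$ on $[0,A]$, agrees with $\tau$ on $(B,\infty)$, and satisfies $\|\rho-\tau\|\le\theta$.*

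PROOF. If $\mathcal K$ has one member, take $\rho=\tau'=\tau$. Otherwise sections 3 and 4 apply. By (3), it suffices to make $\|\rho-\tau\|$ and the variation of $\rho-\tau'$ on $[0,A]$ arbitrarily small, uniformly in $\tau$. We can then replace $\rho$ by $\tau'$ on $[0,A]$. There are three cases.

**Case 1: $\kappa=\infty$.** Let $m_j$ be the number of ratios $r_n\le(3/2)^j$. We first show that

$$\limsup_{j\to\infty}\frac{m_{j+1}-m_j}{\sqrt{m_{j+5}}}=\infty.$$

If not, summation gives $m_j=O(j\sqrt{m_{j+4}})$. For a suitable constant $C$, the numbers $a_j=m_j/(Cj^2)$ then satisfy $a_{j+4}\ge a_j^2$ for all large $j$. They are unbounded, since $\kappa=\infty$. So they grow doubly exponentially along an arithmetic progression. But (5) gives $m_j=O((3/2)^{j/2})$, a contradiction.

Let $j\to\infty$ along a subsequence on which the displayed quotient tends to infinity, and put

$$R=3(3/2)^j,\qquad k=\lfloor(m_{j+1}-m_j)/2\rfloor,\qquad l=m_{j+5},\qquad\chi(x)=(1-x/R)_+^k.$$

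Then $r_n\le R/2$ for $n\le m_j+2k$, $r_n>R/3$ for $n>m_j$, and $r_n>2R$ for $n>l$. Take any $\tau'\in\mathcal K$, and put $\sigma=\tau'-\tau$ and $\rho=\tau+\chi\sigma$. We bound $I_n=|\int x^n\chi\,d\sigma|$ in three ranges.

For $n\le m_j+k$, we use the fact that $\sigma$ annihilates polynomials:

$$I_n=\left|\int_{x>R}x^n(1-x/R)^k\,d\sigma\right|\le2\mu_{n+k}R^{-k}\le2^{1-k}\mu_n.$$

For $n>m_j+k$, we use $x^k\chi(x)\le(R/4)^k$:

$$I_n\le2\mu_{n-k}(R/4)^k\le2(3/4)^k\mu_n.$$

For $n>2l$, we also have $I_n\le2\mu_lR^{n-l}\le2^{1-n/2}\mu_n$. Together, these give

$$\|\rho-\tau\|\le\max\left(2(3/4)^ke^{c\sqrt{2l}},\ \sup_{n>2l}2^{1-n/2}e^{c\sqrt n}\right)\to0,$$

because $k/\sqrt l\to\infty$ and $l\to\infty$. The variation of $\rho-\tau'$ on $[0,A]$ is at most $2kA/R$, which tends to zero since $k=O(\sqrt R)$. Take $B=\lceil R\rceil$.

For the remaining cases we need a truncation. If $\chi=\chi_{y_1}\cdots\chi_{y_d}$ is fixed and $d>c\kappa$, then

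$$\sup_{\nu\in\mathcal V}\|\chi1_{(B,\infty)}\nu\|\to0\qquad(B\to\infty).\tag{11}$$

Indeed, for $n\ge d$ the $n$-th moment of this measure is at most $y_1\cdots y_d\,\mu_{n-d}$, so (8) handles all large $n$. The bound $\mu_{n+1}/B$ handles the others.

**Case 2: $\kappa<\infty$ and $\liminf_{y\to\infty}L(y)/G(y)=0$.** Fix an integer $d>c\kappa$ and any $\tau'\in\mathcal K$. For $\chi=\chi_{y_1}\cdots\chi_{y_d}$ with $y_{j+1}\ge2y_j$, Lemma 1 and (7) give

$$\|\chi(\tau'-\tau)\|\le2^{d-1}\sum_jL(y_j)/G(y_j).$$

Choose the $y_j$ so that this bound and $dA/y_1$ are both small. On $[0,A]$ we have $1-\chi\le dA/y_1$. By (11), the measure $\rho=\tau+\chi1_{[0,B]}(\tau'-\tau)$ works for large $B$.

**Case 3: $\kappa<\infty$ and $\liminf_{y\to\infty}L(y)/G(y)>0$.** We use Lemma 3 twice. With $b=0$ it gives $c\kappa\le c^2/\pi^2<2$. Thus (8) and (11) hold with $d=2$.

With $b=1/2$ its conclusion is false, since $\pi^2\kappa^2-c\kappa+1/2$ has negative discriminant. Hence $L(y)/(\sqrt y\,G(y))\to0$ along some sequence $y\to\infty$. As $H_0H_1=y^3G^2$, there are a subsequence and a fixed $i$ for which $H_i\ge y^{3/2}G$. Along this subsequence,

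$$\frac{yL(y)}{H_i(y)}\to0,\qquad\frac{L(y)}{yG(y)}\to0.\tag{12}$$

Given $z$ and $\delta$, take $\tau'$, $R$ and $\tilde\tau$ from Lemma 2 for this $i$. Take $y_1\ge2z$ and $y_2\ge2y_1$ in the subsequence. Put $\chi=\chi_{y_1}\chi_{y_2}$ and $\bar\chi=\chi1_{[0,B]}$, and define the nonnegative measures

$$\xi=\bar\chi(1-\chi_z)\tilde\tau,\qquad\rho_0=\bar\chi\chi_z\tau'+\xi+(1-\bar\chi)\tau.$$

Only $\xi$ may have mass off the integers. Split its mass at $x$ between $\lfloor x\rfloor$ and $\lceil x\rceil$ so as to preserve the mean. This turns $\rho_0$ into a measure $\rho$ on the integers that agrees with $\tau$ beyond $B$. We choose the parameters in the order $z$, $\delta$, $(y_1,y_2)$, $B$.

Rounding preserves the moments of orders $0$ and $1$. For $n\ge2$, it changes the $n$-th moment by at most $n^2\int(x+1)^{n-2}\,d\xi$. Since $\xi\le\tilde\tau$, Minkowski's inequality and (5) bound this by $en^2\mu_{n-2}$ for large $n$, which is $o(\epsilon_n\mu_n)$ by (8). Since $1-\chi_z\le x/z$, the change is also at most $C_n/z$, where $C_n$ depends only on $n$ and the moments. So $\|\rho-\rho_0\|\to0$ as $z\to\infty$, uniformly in all other choices. Moreover, the variation of $\rho-\tau'$ on $[0,A]$ is at most $(5A+\mu_1)/z$. Fix $z$ so that both quantities are small.

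It remains to bound

$$\rho_0-\tau=\bar\chi\chi_z(\tau'-\tilde\tau)+\bar\chi(\tilde\tau-\tau).$$

By Lemmas 1 and 2 and (7),

$$\|\rho_0-\tau\|\le4zL(z)\delta+\sum_{j=1}^2\left(\frac{4zL(y_j)}{y_jG(y_j)}+\frac{2Ry_jL(y_j)}{H_i(y_j)}\right)+4\sup_{\nu\in\mathcal V}\|\chi1_{(B,\infty)}\nu\|.$$

Choose $\delta$ to make the first term small. This fixes $R$. Then choose $y_1,y_2$ by (12), and $B$ by (11). None of these choices depends on $\tau$. $\square$

## 6. Tables with certificates.

Lemma 4 involves the whole moment sequence, whereas an algorithm sees only an initial segment. We now show that such a segment suffices to confirm that a commitment can be honored.

A **table** is a vector $q=(q_0,\ldots,q_A)$ of nonnegative rationals. A nonnegative vector $(q_0,\ldots,q_A)$ is **$\theta$-safe** if there is an integer $B>A$ such that, for every $\tau\in\mathcal K$, some nonnegative measure $\rho$ on the nonnegative integers agrees with the vector on $[0,A]$, agrees with $\tau$ on $(B,\infty)$, and has $\|\rho-\tau\|\le\theta$. The empty table is $0$-safe.

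Let $P_N$ be the polytope of nonnegative vectors $(p_0,\ldots,p_N)$ with

$$\mu_n-\frac{\mu_{n+1}}N\le\sum_{i=0}^Ni^np_i\le\mu_n\qquad(0\le n<N).$$

A **certificate of level $\theta$** for $q$ is a pair of integers $(B,N)$ with $A<B<N$ such that:

(i) $r_N\ge e^cB$ and $3B^N\le\theta\epsilon_N\mu_N$.

(ii) For every $p\in P_N$, the table has a nonnegative extension $(\tilde q_0,\ldots,\tilde q_B)$ with

$$\left|\sum_{i=0}^Bi^n(\tilde q_i-p_i)\right|\le\theta\epsilon_n\mu_n\qquad(0\le n<N).$$

By convexity, (ii) need only be checked at the vertices of $P_N$. A certificate can thus be verified from $\mu_0,\ldots,\mu_N$ by solving finitely many linear programs.

LEMMA 5. *(a) A table with a certificate of level $\theta\le1$ is $\theta$-safe, whether or not $X$ is bounded.*

*(b) Assume that $X$ is unbounded, $c<\pi\sqrt2$, and $0\le\theta<\theta'\le1$. Every $\theta$-safe table extends to arbitrarily long tables that have certificates of level $\theta'$.*

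PROOF. (a) The restriction of any $\tau\in\mathcal K$ to $[0,N]$ lies in $P_N$. Let $\rho$ be the extension given by (ii), continued by $\tau$ beyond $B$. The moments of order $n<N$ are covered by (ii). The case $n=0$ also shows that $\rho-\tau$ has variation at most $3$. For $n\ge N$, its $n$-th moment is therefore at most $3B^n$ in absolute value. By (i) and (2), this does not exceed $\theta\epsilon_n\mu_n$.

(b) Put $\gamma=(\theta'-\theta)/3$. Let $q$ be $\theta$-safe with bound $B$, and let $A'\ge B$. Lemma 4, applied to $A'$ and $\gamma$, gives $\tau'$ and $B'$. The safety of $q$, applied to $\tau'$, gives a measure $\rho'$.

For $\tau\in\mathcal K$, let $\rho$ be the measure of Lemma 4. Then $\rho+\rho'-\tau'$ agrees with $\rho'$ on $[0,A']$ and with $\rho$ elsewhere. It is thus nonnegative, and its distance to $\tau$ is at most $\theta+\gamma$. So the restriction of $\rho'$ to $[0,A']$ is a $(\theta+\gamma)$-safe extension of $q$. By (3), we can move its new entries to nearby rationals and obtain a $(\theta+2\gamma)$-safe table $q'$, with bound $B'$.

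We claim that $(B',N)$ is a certificate of level $\theta'$ for $q'$ when $N$ is large. Condition (i) follows from $r_N\to\infty$ and (2). Next, any sequence $p^{(N)}\in P_N$ with $N\to\infty$ has a coordinatewise convergent subsequence. The limit lies in $\mathcal K$, because $\sum_{i>I}i^np^{(N)}_i\le\mu_{n+1}/I$ for $N>n+1$. Hence, for large $N$, every $p\in P_N$ is within $\gamma/L(B')$ of some $\tau\in\mathcal K$ in variation on $[0,B']$. By (3), the extension of $q'$ belonging to this $\tau$ satisfies (ii) at level $\theta+3\gamma=\theta'$. $\square$

## 7. The generator.

Let $c<\pi\sqrt2$. If $\mu_1=0$, we return $0$.

Bounded distributions are detected as follows. The Hankel matrix $(\mu_{i+j})_{0\le i,j\le l}$ is singular if and only if $X$ takes at most $l$ values. A null vector of the first singular matrix is a polynomial whose roots are these values. The roots are integers and can be found by search, after which a linear system gives the distribution. We interleave all searches below with tests of the successive Hankel matrices.

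Choose an integer $a\ge8\mu_1$, and search for $N$ with $r_N\ge e^ca$. If the distribution of $X$ is discovered first, generate $X$ exactly. Otherwise, by (2), $L(a)$ is the maximum of finitely many known terms. Put

$$\theta=\min\left(\frac14,\frac\eta{1+L(a)}\right),\qquad\theta_j=(1-2^{-j})\theta.$$

As with the dynamic tables of Devroye (1991), entries are computed only when they are needed. We start with the empty table and $j=0$.

```
[Lengthening the table.]
j ← j + 1
Run through all triples (table q', B, N) in a fixed order until
    q' extends q, the last index of q' is at least a + j,
    and (B,N) is a certificate of level θ_j for q'.
q ← q'
```

For unbounded $X$, every search ends, by Lemma 5. If a bounded distribution $\tau$ is discovered during a search, we complete the current table to the measure $\rho$ in the proof of Lemma 5(a), or to $\tau$ if the table is still empty.

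In either event, we have defined a nonrandom sequence $q_0,q_1,\ldots$, each term of which is available in finite time. It satisfies

$$\left|\sum_ii^nq_i-\mu_n\right|\le\theta\epsilon_n\mu_n\qquad(n\ge0).\tag{13}$$

This is clear for a completed table. Otherwise, fix $\tau\in\mathcal K$, and let $\rho_j$ be the measure supplied by the safety of the $j$-th table. Each $\rho_j$ satisfies the bounds in (13), and $\rho_j\to q$ coordinatewise. Their moments of order $n+1$ are at most $2\mu_{n+1}$, so their moments of order $n$ converge to that of $q$. This proves (13).

The $q_i$ need not sum to one, and we absorb the discrepancy in $\{0,\ldots,a\}$. By (13), $\sum_{i>I}q_i\le2\mu_1/I$. Hence

$$T\stackrel{\rm def}{=}\sum_{i>a}q_i\le\frac14,\qquad Q\stackrel{\rm def}{=}\sum_{i\le a}q_i\ge\frac12.$$

We combine inversion with the series method of Devroye (1981).

```
[Generation. The table is lengthened whenever an entry is missing.]
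Generate a uniform [0,1] random variate U.
I ← a, S ← 0
repeat
    I ← I + 1
    S ← S + q_I
    if U ≤ S then return Y ← I
until U > S + 2μ_1/I
return Y in {0,...,a}, drawn with probabilities q_i/Q.
```

The algorithm halts whenever $U\ne T$. It returns $i$ with probability $q_i$ if $i>a$, and with probability $q_i(1-T)/Q$ if $i\le a$. The law of $Y$ thus differs from $q$ only on $[0,a]$, with variation $|1-T-Q|\le\theta$. By (3) and (13),

$$|E(Y^n)-\mu_n|\le\theta(1+L(a))\,\epsilon_n\mu_n\le\eta\,\epsilon_n\mu_n.$$

This proves the existence part of the Theorem.

## 8. A difficult moment sequence.

We now construct two distributions on interlacing sets of integers with equal moments. The weights are the absolute residues of the reciprocal of an entire function, a classical device (see Borichev and Sodin (1998)). What matters here is the position of the points. Let

$$\Phi(t)=\frac{t^2}{2\pi^2}\left(1+\frac1{\log t}\right),\qquad\Delta(t)=\frac{\pi^2}2\Phi'(t)=\frac t2\left(1+\frac1{\log t}-\frac1{2\log^2t}\right)$$

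for $t\ge e$. The function $\Phi$ is increasing and convex, with $\Phi(e)<1$ and $\Phi''=O(1)$. Expanding the square root, we find

$$\pi\sqrt{2\Phi(t)}-\Delta(t)-\frac t2\sim\frac t{8\log^2t}.\tag{14}$$

The term $1/\log t$ in $\Phi$ produces this margin, which lets us include the endpoint $c=\pi\sqrt2$.

Let $\Psi$ be the inverse of $\Phi$. Put $x_0=0$, and for $j\ge1$,

$$x_j=\lceil e^{\Psi(j)}\rceil,\qquad t_j=\log x_j=\Psi(j)+O(1/x_j).$$

The $x_j$ are strictly increasing, because $\Phi'(t)<e^t$. Also, $t_j\sim\pi\sqrt{2j}$. With all products over positive indices, define $\omega_0=1$ and

$$\omega_j=\prod_{l\ne j}\left|1-\frac{x_j}{x_l}\right|^{-1}\quad(j\ge1),$$

$$F_0(x)=x\prod_{j\text{ even}}\left(1-\frac x{x_j}\right)^2,\qquad F_1(x)=\prod_{j\text{ odd}}\left(1-\frac x{x_j}\right)^2,$$

$$\Gamma(x)=\prod_j\left(1+\frac x{x_j}\right),\qquad\Pi(x)=\prod_j\left(1+xe^{-\Psi(j+1/4)}\right).$$

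Write $F_i(x)=\sum_nb_{in}x^n$. The coefficients alternate in sign, so that $F_i^*(x)\stackrel{\rm def}{=}\sum_n|b_{in}|x^n=|F_i(-x)|$ for $x\ge0$.

LEMMA 6. *Estimates for the products. As $x=e^t\to\infty$ and $j\to\infty$:*

*(a) $F_i^*(x)\asymp x^{1/2}\Gamma(x)$ for $i=0,1$, and $\Pi(x)\asymp x^{-1/4}\Gamma(x)$.*

*(b) $\omega_j\Gamma(x_j)=\exp(\Delta(t_j)+O(\sqrt{t_j}))$.*

*(c) $F_0(x)+F_1(x)\ge\Pi(x)$ for all large $x$.*

*(d) $\sum_n|b_{in}|e^{-\pi\sqrt{2n}}x^n\le F_i^*(x)\exp(-\pi\sqrt{2\Phi(t)}+O(\sqrt t))$ for $i=0,1$.*

PROOF. (a) Replacing $x_j$ by $e^{\Psi(j)}$ changes $\Gamma$ and $F_i^*$ by bounded factors, since $\sum e^{-\Psi(j)}<\infty$. As $\Psi$ is concave, $f(s)=\log(1+xe^{-\Psi(s)})$ is convex on $[1,\infty)$. For fixed $d>0$ and $\beta\ge1$, the trapezoid and midpoint inequalities give

$$\frac d2f(\beta)+\int_\beta^\infty f\ \le\ d\sum_{j\ge0}f(\beta+jd)\ \le\ d\,f(\beta)+\int_{\beta+d/2}^\infty f.$$

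On bounded intervals, $f(s)=t+O(1)$. The middle expression therefore equals

$$\int_1^\infty f+(1+d/2-\beta)\,t+O(1).$$

The choices $(d,\beta)=(1,1),(2,1),(2,2),(1,5/4)$ give the logarithms of $\Gamma$, $F_1^*$, $F_0^*/x$ and $\Pi$, up to $O(1)$. The coefficients of $t$ are $1/2$, $1$, $0$ and $1/4$, respectively.

(b) and (c). The function $h=h_\pi$ of section 4 is even, decreases on $(0,\infty)$, and has integral $\pi^2/2$. It is $O(\log(1/|s|))$ near zero and $O(e^{-|s|})$ at infinity. For $|t_j-t|\le2\sqrt t$,

$$t_{j+1}-t_j=\frac{1+O(t^{-1/2})}{\Phi'(t)}\sim\frac{\pi^2}t.$$

In particular, for large $t$ at most one $t_j$ lies within $1/t$ of $t$. Let $d\in\{1,2\}$, and sum over the $j\ge1$ in one residue class modulo $d$, omitting that exceptional index. Then

$$\sum_jh(t-t_j)=\frac{\Delta(t)}d+O(\sqrt t).\tag{15}$$

To see this, note that the terms with $|t_j-t|>\sqrt t$ contribute $o(1)$, and the nearest term on each side of $t$ contributes $O(\log t)$. By monotonicity, every other term lies between the averages of $h(t-\cdot)$ over its two adjacent gaps. The gaps left out near $t$ have total length $O(1/t)$ and carry an integral $O(t^{-1}\log t)$. The estimate of the spacings now gives (15).

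Since $\omega_j\Gamma(x_j)=2\exp\sum_{l\ne j}h(t_j-t_l)$, part (b) is the case $d=1$. For (c), choose a parity $i$ that contains no exceptional index. By (15) with $d=2$, part (a), and $\Delta(t)\sim t/2$,

$$F_i(x)=F_i^*(x)\,e^{-\Delta(t)+O(\sqrt t)}=x^{o(1)}\Gamma(x).$$

By (a), this eventually exceeds $\Pi(x)$.

(d) The numbers $|b_{in}|x^n/F_i^*(x)$ form the distribution of a sum $S$ of independent Bernoulli variables. There are two with success probability $x/(x+x_j)$ for each $j\ge1$ of parity $i$, and one further certain success if $i=0$.

The number of variables with $t_j\le t-\sqrt t$ is $J=\Phi(t)-O(t^{3/2})$. Each of these fails with probability at most $e^{-\sqrt t}$. For large $t$, the chance that $t$ or more of them fail is at most $(Je^{-\sqrt t})^t\le e^{-2t}$. Outside this event, $S\ge J-t$, so that $\sqrt S\ge\sqrt{\Phi(t)}-O(\sqrt t)$. As $\pi\sqrt{2\Phi(t)}<2t$, we obtain

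$$E\left(e^{-\pi\sqrt{2S}}\right)\le\exp\left(-\pi\sqrt{2\Phi(t)}+O(\sqrt t)\right).\quad\square$$

LEMMA 7. *For $i=0,1$, let $\tau_i$ be the distribution with masses proportional to $\omega_j$ at the points $x_j$, $j\ge0$, $j\equiv i\pmod2$. Then $\tau_0$ and $\tau_1$ have the same finite moments $\mu_n$. Moreover, if $\Pi(x)=\sum_nd_nx^n$, then*

$$\sum_n|b_{in}|\,e^{-\pi\sqrt{2n}}\mu_n<\infty\quad(i=0,1),\qquad\sum_nd_n\mu_n=\infty.$$

PROOF. Since $\Gamma$ grows faster than every power, Lemma 6(b) gives $\sum_j\omega_jx_j^n<\infty$ for all $n$. For $J>n$, the divided difference of $x^n$ at $x_0,\ldots,x_J$ is zero. After multiplication by $\prod_{l=1}^J(-x_l)$, this reads

$$\sum_{j=0}^J(-1)^j\omega_jx_j^n\prod_{l>J}\left(1-\frac{x_j}{x_l}\right)=0.$$

Dominated convergence yields $\sum_j(-1)^j\omega_jx_j^n=0$ for all $n\ge0$. So the moments agree, and $\mu_n$ is a constant multiple of $\sum_{j\ge0}\omega_jx_j^n$.

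In both series, we may sum over $n$ first. By Lemma 6(a), (b), (d) and (14), the contribution of $x_j$ to the first series is at most

$$\exp\left(\Delta(t_j)+\frac{t_j}2-\pi\sqrt{2\Phi(t_j)}+O(\sqrt{t_j})\right)=\exp\left(-\frac{(1+o(1))\,t_j}{8\log^2t_j}\right).$$

This is summable, as $t_j\sim\pi\sqrt{2j}$. Its contribution to the second series is a constant times $\omega_j\Pi(x_j)=x_j^{1/4+o(1)}$, which tends to infinity. $\square$

## 9. The lower bound.

Suppose that a generator with values in $[0,\infty)$ satisfies (1), with $c=\pi\sqrt2$, for the sequence $\mu_n$ of Lemma 7 and for all finitely supported distributions on the nonnegative integers. Let $Y$ be its output on $\mu_n$.

Fix $i\in\{0,1\}$. For every integer $N\geq1$, there is a finitely supported distribution $\tau^{(N)}\le2\tau_i$ whose moments of orders $0,\ldots,N$ are $\mu_0,\ldots,\mu_N$. To obtain it, remove a distant tail of $\tau_i$, and restore these moments by adjusting the first $N+1$ atoms. The adjustments solve a fixed Vandermonde system, and they tend to zero as the cut moves to infinity.

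Let $\mu_n^{(N)}\le2\mu_n$ be the moments of $\tau^{(N)}$. Let $Y_N$ be the output on this input, using the same uniform variates as for $Y$. With probability one, the run that produces $Y$ reads finitely many moments. Hence $Y_N=Y$ for all large $N$, almost surely.

Since $F_i$ vanishes on the support of $\tau^{(N)}$, we have $\sum_nb_{in}\mu_n^{(N)}=0$. By (1), the moments of $Y_N$ grow at most geometrically, so the entire function $F_i$ may be integrated term by term. Thus

$$E(F_i(Y_N))=\sum_nb_{in}\left(E(Y_N^n)-\mu_n^{(N)}\right)\le2\eta\sum_n|b_{in}|\,e^{-\pi\sqrt{2n}}\mu_n.$$

The right side is finite by Lemma 7, and does not depend on $N$. As $F_i\ge0$ on $[0,\infty)$, Fatou's lemma gives $E(F_i(Y))<\infty$. This holds for both values of $i$, so $E(\Pi(Y))<\infty$ by Lemma 6(c).

On the other hand, (1) gives $E(Y^n)\ge\mu_n/2$ for all large $n$. The coefficients $d_n$ are positive, so by Lemma 7,

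$$E(\Pi(Y))=\sum_nd_nE(Y^n)=\infty.$$

This contradiction rules out $c=\pi\sqrt2$, and with it every larger $c$. The proof of the Theorem is complete. $\square$

The argument places no limit on the computations that the generator may perform. It uses only the fact that a run which halts has read finitely many moments.
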